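# Complete Support of Every Confounded Linear System from One Covariance Change per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that changes the variance and the correlations of one structural error leaves two candidates for a response column. Li (2026a) found a four-node family, and extensions with the same core, in which such experiments still determine the graph. We prove identification for every graph. Given one experiment per variable, arbitrary coefficients and arbitrary correlation changes, almost every vector of variance changes forces every compatible model to contain all true edges. Acyclicity, parent bounds and faithfulness are not needed. For DAGs we list the compatible matrices and characterize the parent bounds that make their support unique. With untargeted variables we give an exact graphical criterion, which is coNP-complete to check even when only one target is missing. For indegree $d$, minimum edge strength $s$ and random variance changes, an algorithm recovers a bounded $p$-variable model from $2^{O(d)}s^{-4}\operatorname{poly}(p)$ observations per experiment. A lower bound shows that both the exponential factor and the fourth power are necessary.

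## 1 Introduction

An intervention on a confounded variable may change how its error covaries with the other errors. The observed covariance change then has two possible explanations. With $p$ experiments there can be $2^{p-1}$ compatible acyclic models, and their graphs can differ.

Li (2026a) asked which edges these models share. Theorem 2 of that paper treats a four-node chain with a shortcut. Acyclicity and a two-parent bound give one support and two coefficient matrices, while a feedback model omits the shortcut. Its Theorem 3 attaches further nodes whose responses are unambiguous. In both results exactly three columns are ambiguous.

We allow any graph and let every column be ambiguous. We call the change in the target's error variance its *dose*, and we hold everything else fixed. As the doses grow, every alternative model tends to the true one. The loss of a true edge is therefore a nontrivial polynomial condition on the doses. Outside a null set, the true graph is the intersection of all compatible graphs.

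Three further results follow. First, a path expansion describes every compatible DAG and contains Li's support theorems as special cases. Second, the same expansion determines the shared edges for any target set. Third, a search with at most $2^d$ branches per variable recovers the graph from samples. For inverse-polynomial edge strengths, polynomially many samples suffice exactly when $d=O(\log p)$.

## 2 Model and related work

Let $X=BX+\epsilon$ on $V=\{1,\dots,p\}$. A coefficient matrix $B$ has zero diagonal and invertible $W=I-B$. Put $A=W^{-1}$ and $a_j=Ae_j$. The graph $G$ has an edge $u\to w$ when $B_{wu}\ne0$. Write $\mathrm{pa}(w)$ for the parents of $w$ and $\mathrm{pa}[w]=\mathrm{pa}(w)\cup\{w\}$.

We observe a control covariance $\Sigma_0$ and one covariance $\Sigma_j$ for each target $j\in J$, all positive definite. The errors may be arbitrarily correlated. As in Li (2026a), the contrast $S_j=\Sigma_j-\Sigma_0$ satisfies

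$$[WS_jW^\top]_{-j,-j}=0.\tag{1}$$

Equivalently,

$$WS_jW^\top=\delta_je_je_j^\top+e_j\gamma_j^\top+\gamma_je_j^\top,\qquad(\gamma_j)_j=0.\tag{2}$$

The number $\delta_j$ is the dose. Let $\Gamma$ have columns $\gamma_j$, with zero columns outside $J$. We draw a *change arrow* $j\Rightarrow i$ when $\Gamma_{ij}\neq0$.

"For almost every dose" means that $B$, $\Gamma$ and $\Sigma_0$ are fixed arbitrarily and $(\delta_j)_{j\in J}$ avoids a Lebesgue null set. Adding independent noise to $\epsilon_j$ in experiment $j$ raises $\delta_j$ and leaves $\gamma_j$ unchanged.

A coefficient matrix is *compatible* if it satisfies (1) for the observed contrasts. For acyclic $B$, let $E_\cap$ be the set of edges shared by all compatible DAG matrices. The observer knows neither $G$ nor the change arrows.

The model, the two-candidate factorization and $E_\cap$ are due to Li (2026a). A revised version (Li, 2026b) finds the attainable coefficients for each fixed choice of columns under partial targeting. It also proves by subset sum that finding a compatible model without a given edge is NP-complete. Its graphical rules concern pure variance changes, and its exact decision for ambiguous columns enumerates the choices.

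Intersecting the supports of invariant fits goes back to Peters et al. (2016), who also use random intervention strengths. Wang et al. (2024) give conditions for a unique risk-invariant predictor under additive interventions. In model (2), invariant predictors are usually not unique.

Other methods recover the coefficients themselves. They use surgical experiments (Hyttinen et al., 2012), shifts that leave confounding unchanged (Rothenhäusler et al., 2015), uncorrelated errors (Ouyang et al., 2026) or an identifiable noise representation (Xu et al., 2026). Our shielded targets resemble the surrounded nodes of causal representation learning (Varıcı et al., 2023; Jin and Syrgkanis, 2023). Section 5 is a smoothed analysis in the sense of Spielman and Teng (2004).

**Table 1. Results and the corresponding statements in Li (2026a,b).**

| Question | Earlier statement | This paper |
|---|---|---|
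| Support with ambiguous columns | One core, using acyclicity | Every graph, feedback allowed, almost every dose (Theorem 1) |
| Uniqueness under parent bounds | One sufficient bound, two matrices | Exact criterion and count (Theorem 2) |
| Graphical rule for partial targets | Pure variance changes | Any correlation changes, almost every dose (Theorem 3) |
| Branches at indegree $d$ | $\sum_{k\le d}\binom{p-2}{k}2^k$ per query, every dose | $2^d$ per variable, almost every dose (Theorem 4) |
| Sample order with ambiguous columns | $s^{-2}$ for $p=4$ and separated candidates | $2^{\Theta(d)}s^{-4}$ up to powers of $p$, for small $s$ (Theorems 4–5) |

## 3 Response alternatives and compatible DAGs

### 3.1 Two responses from one contrast

Assume the doses are nonzero, and put $t_j=2/\delta_j$ and $\tilde a_j=A(e_j+t_j\gamma_j)$. Equation (2) gives

$$x^\top S_jx=\delta_j\,(x^\top a_j)(x^\top\tilde a_j).\tag{3}$$

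For another matrix $B'$, condition (1) says that this quadratic form vanishes on the hyperplane orthogonal to $a'_j$. Hence $B'$ is compatible exactly when each $a'_j$, $j\in J$, is a multiple of $a_j$ or of $\tilde a_j$. This is Li's factorization written in terms of the dose.

For $F\subseteq J$ define

$$M_F=I+\sum_{j\in F}t_j\gamma_je_j^\top .$$

Column $j$ of $AM_F$ is $\tilde a_j$ for $j\in F$ and $a_j$ otherwise.

### 3.2 Routes and regular doses

For the rest of this section, $B$ is acyclic. Let $H_F$ consist of $G$ and all change arrows leaving $F$. Call $F$ *admissible* if $H_F$ is acyclic, and then put $B_F=I-M_F^{-1}W$.

An *$F$-route* from $u$ to $w$ is a sequence

$$k_0\Rightarrow k_1\Rightarrow\dots\Rightarrow k_r=w,\qquad r\ge0,\quad u\in\mathrm{pa}[k_0],\quad k_0,\dots,k_{r-1}\in F.$$

Every edge of $G$ gives a route with $r=0$. For admissible $F$, the finite geometric series for $M_F^{-1}$ yields

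$$(M_F^{-1}W)_{wu}=\sum_{F\text{-routes from }u\text{ to }w}(-1)^r\,W_{k_0u}\prod_{i<r}t_{k_i}\Gamma_{k_{i+1}k_i}.\tag{4}$$

Call a vector of nonzero doses *regular* if the following conditions hold.

- **(R1)** $\operatorname{supp}a_j\subseteq\operatorname{supp}\tilde a_j$ for every $j\in J$.
- **(R2)** For every admissible $F$, each nonempty sum (4) is nonzero.

**Proposition 1. Regular doses.** For every acyclic $B$ and every $\Gamma$, almost every dose is regular.

*Proof.* The entry $(\tilde a_j)_i$ is affine in $t_j$ with constant term $A_{ij}$, which gives (R1). A path in an acyclic graph is determined by its vertex set. Distinct routes in (4) therefore contribute distinct monomials in $t$, each with a nonzero coefficient. This gives (R2). ∎

### 3.3 The compatible class for any target set

Let $U=V\setminus J$. We can assume that every node of $U$ is a sink, by passing to the reference completion of Li (2026b).

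To see this, let $\Pi$ be the coordinate projection on $U$ and put $Q=(I-B\Pi)^{-1}$. Then $QW=I-QB(I-\Pi)$, and $Qe_j=e_j$ for $j\in J$. Thus $QB(I-\Pi)$ is a compatible DAG matrix with no edge leaving $U$. It satisfies (2) with change vectors $Q\gamma_j-(Q\gamma_j)_je_j$ and doses $\delta_j+2(Q\gamma_j)_j$. This replacement preserves the compatible class. It only translates the doses, so it also preserves null sets.

**Proposition 2. All compatible DAGs.** Suppose the untargeted nodes are sinks and the doses are regular. The compatible DAG matrices are exactly

$$B'=I-(I-\Theta)M_F^{-1}W,\tag{5}$$

where $\Theta$ has zero diagonal and zero columns on $J$, and $H_F$ together with the edges of $\Theta$ is acyclic.

*Proof.* Let $B'$ be a compatible DAG matrix, and order the nodes so that $A'$ is unit lower triangular. By (3) and (R1), $\operatorname{supp}a_j\subseteq\operatorname{supp}a_j'$ for $j\in J$. The other columns of $A$ are coordinate vectors. Hence $A$, $W$ and $WA'$ are unit lower triangular in this order.

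For $j\in J$, column $j$ of $WA'$ must therefore equal $e_j$ or $e_j+t_j\gamma_j$. Let $F$ collect the targets of the second kind. Then $M_F$ is unit lower triangular. So is $W'AM_F$, whose column $j$ is $e_j$ for $j\in J$. Writing this matrix as $I-\Theta$ gives (5).

Conversely, the three factors in (5) are unit triangular in a common order, so $B'$ is a DAG matrix. Its response $AM_F(I-\Theta)^{-1}$ agrees with $AM_F$ on the columns in $J$. Hence $B'$ is compatible. ∎

## 4 Complete support for every graph

The first theorem uses only the variance of a single residual. Both the true model and its competitors may contain feedback.

**Theorem 1. Support identification from one dose per variable.** Fix any coefficient matrix $B$ and any $\Gamma$. The following holds for almost every dose. If every node other than $w$ is targeted, then every nonzero vector $\rho$ with

$$\rho^\top S_j\rho=0\qquad\text{for all }j\ne w\tag{6}$$

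has $\rho_u\ne0$ for all $u\in\mathrm{pa}[w]$.

In particular, when $J=V$, every compatible matrix contains every edge of $G$. Thus $G$ is the intersection of the compatible supports and is the unique sparsest one.

*Proof.* For all $F\subseteq J$, all $w$ and all $u\in\mathrm{pa}[w]$, consider

$$\det M_F\qquad\text{and}\qquad(\operatorname{adj}(M_F)\,W)_{wu}$$

as polynomials in $t$. At $t=0$ they equal $1$ and $W_{wu}\neq0$. These finitely many polynomials are therefore all nonzero for almost every dose.

Fix such a dose and let $\rho\ne0$ satisfy (6). Put $F=\{j\ne w:\rho^\top a_j\ne0\}$. By (3), $\rho^\top\tilde a_j=0$ for $j\in F$. So $\rho$ is orthogonal to every column of $AM_F$ except possibly column $w$. It follows that $\rho^\top$ is a nonzero multiple of row $w$ of $M_F^{-1}W$, which has no zero on $\mathrm{pa}[w]$.

Finally, row $w$ of $I-B'$ satisfies (6) for every compatible $B'$, and $B$ itself is compatible. ∎

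The exceptional set cannot be removed. For $p=2$, $B_{21}=1$, $B_{12}=0$, $\gamma_1=-e_2$ and $\delta_1=2$, we have $\tilde a_1=e_1$. The empty graph is then compatible.

For DAGs we can also say which extra edges occur. Call a target $j$ *blocked* if $j\Rightarrow i$ for some ancestor $i$ of $j$. Call it *shielded* if $\mathrm{pa}[j]\subseteq\mathrm{pa}(w)$ whenever $j\Rightarrow w$.

**Theorem 2. Unique complete support.** Let $B$ be acyclic and the doses regular. Suppose $J=V$, or the only untargeted node is a descendant of every other node.

1. The compatible DAG matrices are the $B_F$ with $F$ admissible. For $u\neq w$, the matrix $B_F$ has the edge $u\to w$ exactly when there is an $F$-route from $u$ to $w$. Hence $E_\cap$ is the edge set of $G$.
2. Exactly $2^\kappa$ compatible matrices have support $G$, where $\kappa$ counts the shielded targets with $\gamma_j\ne0$.
3. Impose indegree bounds $d_w\ge|\mathrm{pa}(w)|$, possibly infinite. The compatible DAGs obeying these bounds have a single support if and only if every target $j$ is blocked, is shielded, or has an arrow $j\Rightarrow w$ with
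$$|\mathrm{pa}(w)\cup\mathrm{pa}[j]|>d_w.\tag{7}$$

The condition in part 3 always holds when the bounds are the true indegrees.

*Proof.* An edge leaving the untargeted node would close a cycle, so $\Theta=0$ in Proposition 2. Part 1 now follows from (4) and (R2). In particular, the support of $B_F$ increases with $F$.

A singleton $\{j\}$ is admissible exactly when $j$ is not blocked. In $B_{\{j\}}$, each $w$ with $j\Rightarrow w$ has parent set $\mathrm{pa}(w)\cup\mathrm{pa}[j]$, and the other parent sets are unchanged. Hence an admissible $F$ with an unshielded member adds an edge to $G$.

Suppose instead that all members of $F$ are shielded. Their change arrows are edges of $G$, so $F$ is admissible. Along any route, $\mathrm{pa}[k_0]\subseteq\dots\subseteq\mathrm{pa}[k_r]$, so no edge is added. Two sets give the same $M_F$ exactly when they contain the same targets with $\gamma_j\ne0$. This proves part 2.

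If the condition in part 3 holds, every admissible set with an unshielded member violates a bound, by (7) and monotonicity. If it fails at $j$, then $B_{\{j\}}$ obeys all bounds and has more edges than $B$. ∎

### 4.1 The four-node and connected families

Li's core has nodes $(u,x,v,w)$ and coefficients $B_{xu}=a$, $B_{vx}=c$, $B_{wv}=b$ and $B_{wu}=s$. Its parameters satisfy $a,b,c,l>0>e$, $k>c$ and $kl<1$, and we take $s>0$. Multiplying its three alternative responses by $W$ gives

$$(1,0,0,(e-b)ac-s),\qquad(0,1,k-c,(e-b)k),\qquad(0,l,1-cl,e-b).$$

The doses are nonzero, and the change arrows are $u\Rightarrow w$, $x\Rightarrow v,w$ and $v\Rightarrow x,w$. Thus $v$ is blocked, $u$ is shielded, and the admissible sets are the subsets of $\{u,x\}$.

Each alternative response is nonzero at its target and at all later nodes, so (R1) holds. For $F=\{u\}$, only the shortcut changes, to $(e-b)ac$. For $x\in F$, the six coefficients are $a$, $k$, $a(c-k)$, $b$, $(e-b)k$ and a shortcut equal to $s+(b-e)ak$ or $(e-b)a(c-k)$. All are nonzero, so (R2) holds.

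Since $|\mathrm{pa}(w)\cup\mathrm{pa}[x]|=3$, the bound $d_w=2$ gives one support and two matrices. This is the support conclusion of Li's Theorem 2. The connected extension has the same change arrows and is again regular, so the support conclusion of Li's Theorem 3 follows too.

Li also constructs a feedback model and an invariant residual without the shortcut. By Theorem 1, almost every perturbation of the three doses eliminates all such models and residuals.

### 4.2 Untargeted variables

Make the reduction of Section 3.3, so that untargeted nodes are sinks. A *detour* for an edge $u\to w$ consists of an admissible set $F$ and an $F$-route from $u$ to an untargeted node $m\neq w$ that is not reachable from $w$ in $H_F$.

**Theorem 3. Shared edges under partial targeting.** For regular doses, $E_\cap$ consists exactly of the edges of $G$ that have no detour. Given $G$, $J$ and the change arrows, deciding whether $E_\cap$ contains every edge of $G$ is coNP-complete. This remains true when $G$ has one edge and only one node is untargeted.

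Appendix A gives the proof. The subset-sum reduction of Li (2026b) encodes its instance in numerical values. Here the instance is encoded in the arrows alone, and the answer is the same for almost every dose.

## 5 Finite-sample recovery

### 5.1 Sampling model

Let $J=V$, $1\le d<p$, $0<s\le1$ and $L,\phi\ge1$. The class $\mathcal P(p,d,s,L,\phi)$ consists of fixed $(B,\Gamma,\Sigma_0)$ and dose distributions with the following properties.

- $B$ is acyclic with indegree at most $d$, and its nonzero entries have absolute value at least $s$.
- All entries of $A$ and $B$ have absolute value at most $L$.
- The doses are independent, with densities bounded by $\phi$.
- Almost surely, every $\Sigma_g$ is positive definite with diagonal entries at most one.

The doses are drawn once and are not revealed. Each of the $p+1$ cells then independently supplies $n$ independent Gaussian observations. Let $\hat S_j$ be the difference of sample covariances. Probabilities refer to doses, samples and any randomization by the estimator.

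### 5.2 A search that keeps zeros

The algorithm builds a solution of (6) one coordinate at a time. Each coordinate solves a quadratic equation. When one root is nearly zero, the algorithm takes zero and ignores the other root. It therefore branches only when it adds a parent.

**Algorithm 1. Support recovery with thresholds $\psi$ and $\tau$.**

1. For $i\ne j$, draw $j\to i$ when $|(\hat S_j)_{ii}|>\psi$. Renumber the nodes by the lexicographically first topological order of this graph.
2. Draw $\tau_1,\dots,\tau_p$ independently and uniformly from $[\tau,2\tau]$.
3. For each $w$, start a list with the entry $(e_w,\varnothing)$. For $j=w-1,\dots,1$, apply steps 4 and 5 to every entry $(\rho,P)$.
4. With $\hat c=(\hat S_j)_{jj}$, $\hat b=e_j^\top\hat S_j\rho$ and $\hat q=\rho^\top\hat S_j\rho$, compute
$$\hat x_\pm=\frac{-\hat b\pm\sqrt{\max(\hat b^2-\hat c\hat q,0)}}{\hat c}.\tag{8}$$
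5. If $\min|\hat x_\pm|\le\tau_j$, *keep* the entry. Otherwise *split* it into the two entries $(\rho+\hat x_\pm e_j,\,P\cup\{j\})$. Discard a new entry if it has more than $d$ parents or if $|\hat x_\pm|>2L$.
6. Report a smallest $P$ in the final list as $\mathrm{pa}(w)$.

The algorithm reports failure if a step is undefined.

**Theorem 4. Recovery with $2^d$ branches.** Given the contrasts, Algorithm 1 uses $O(2^dd^2p^2)$ arithmetic operations and square roots.

1. For every acyclic $B$ of indegree at most $d$, every $\Gamma$ and almost every dose, it returns $G$ from exact contrasts with $\psi=\tau=0$ and $L=\infty$.
2. There is an absolute constant $C$ with the following property. For $0<\alpha<1$, with the thresholds (10), the algorithm returns $G$ with probability at least $1-\alpha$ on every member of $\mathcal P(p,d,s,L,\phi)$, provided
$$n\ge(2L\phi)^{Cd}\,(p/\alpha)^C\,s^{-4}.$$

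The two candidate responses need not be separated, and total effects may cancel. Appendix B controls the data-dependent branches with a supermartingale. This avoids a union bound over the roughly $p^d$ parent sets.

### 5.3 The cost of correlation changes

If $\Gamma=0$ is known, then $a_j=S_je_j/(S_j)_{jj}$. Inverting the estimated response recovers $G$ from $s^{-2}\operatorname{poly}(p,L,\phi,1/\alpha)$ observations at any indegree. Unknown correlation changes alter this order.

**Theorem 5. Exponential sample cost.** There is an absolute constant $c>0$ with the following property. Suppose $20\le d<p$, $s\le10^{-4}d^{-4}$ and

$$n\le c\,16^d\,d^{-12}\,s^{-4}.$$

Then every estimator of $G$ errs with probability at least $1/3$ on some member of $\mathcal P(p,d,s,2,32)$. This holds even if it is given the doses and a topological order.

Appendix C gives the proof. The choices at $d-1$ mediators produce exponentially many shortcut values, and some of them typically lie very close to zero. Two nearly equal candidates at the source then hide the remaining discrepancy to first order.

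**Corollary 1. Indegree threshold.** Fix $L\ge2$, $\phi\ge32$ and $a>0$. Let $s=p^{-a}$ and $d=d(p)$. Recovery with error probability at most $1/4$ is possible from polynomially many observations if and only if $d=O(\log p)$. In that case polynomially many operations suffice.

*Proof.* Sufficiency is Theorem 4. If $d/\log p\to\infty$ along a subsequence, apply Theorem 5 to the subclass with indegree $\min\{d,\lfloor\log^2p\rfloor\}$. Its hypotheses hold for large $p$, and its bound is superpolynomial. ∎

## 6 Discussion

One experiment per variable identifies the complete support for almost every dose, whatever the graph and the correlation changes. In a DAG, the shielded targets account for all coefficient ambiguity on that support. The sample cost comes from having a single experiment per target. Two different doses with the same $\gamma_j$ would reveal $a_j$ by subtraction.

Theorem 4 averages over doses, whereas Li's certificates control false reports at every dose. Our constants are large, and we make no claim about practical sample sizes. The best exponential base and the best power of $p$ remain open.

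## Appendix A. Detours and their complexity

### A.1 The criterion

Since $B$ is compatible, $E_\cap$ contains only edges of $G$. Fix such an edge $u\to w$. Its source is not a sink, so $u\in J$. For a matrix of the form (5),

$$B'_{wu}=(B_F)_{wu}-\sum_{m\in U\setminus\{w\}}\Theta_{wm}(B_F)_{mu}.\tag{9}$$

The first term is nonzero by (R2). If $\Theta_{wm}\ne0$, acyclicity implies that $m$ is not reachable from $w$ in $H_F$. When there is no detour, every such $m$ has $(B_F)_{mu}=0$. Hence $B'_{wu}\ne0$.

Given a detour, (R2) gives $(B_F)_{mu}\ne0$. Let $\Theta$ have the single nonzero entry $\Theta_{wm}=(B_F)_{wu}/(B_F)_{mu}$. Adding $m\to w$ to $H_F$ creates no cycle. So $B'$ is a compatible DAG matrix, and (9) vanishes.

### A.2 Hardness

A detour can be verified in polynomial time, so the problem is in coNP. The reduction adapts the construction for paths with forbidden pairs (Gabow et al., 1976).

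Take a 3-CNF formula with $q$ clauses. Layer $0$ is $\{u\}$, layer $i$ has one node for each literal occurrence in clause $i$, and layer $q+1$ is $\{m\}$. Add a node $w$. The only edge of $G$ is $u\to w$, and only $m$ is untargeted. Draw change arrows from every node of each layer to every node of the next. Also draw one from each occurrence to every complementary occurrence in an earlier clause.

Suppose the formula is satisfiable. Let $F$ contain $u$ and one true occurrence from each clause. Only nodes of $F$ have outgoing arrows in $H_F$. A cycle would need a backward arrow between two true literals, so $F$ is admissible. Its nodes give a route from $u$ to $m$, and $w$ is a sink of $H_F$. This is a detour.

Conversely, the route of a detour must start with $k_0=u$, because no change arrow leaves $w$. It visits every layer, so we can choose a member of $F$ in every clause. If two chosen literals were complementary, the forward arrows through the chosen nodes and the backward arrow would form a cycle in $H_F$. The chosen literals are therefore consistent and satisfy the formula.

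Thus $u\to w$ lies in $E_\cap$ exactly when the formula is unsatisfiable. ∎

## Appendix B. Analysis of the recovery algorithm

### B.1 Exact contrasts and operation count

The sum of $2^{-|P|}$ over a list never exceeds one. Each list therefore has at most $2^d$ entries. Processing an entry costs $O(d^2)$, which gives the operation count.

Put $c_j=\delta_j+2(A\gamma_j)_j$ and $z_j=A\gamma_j-(A\gamma_j)_ja_j$. Then

$$S_j=c_ja_ja_j^\top+a_jz_j^\top+z_ja_j^\top,\qquad(z_j)_j=0,\qquad c_j=(S_j)_{jj}.$$

The vectors $a_j$ and $z_j$ do not depend on the doses.

We have $(S_j)_{ii}=A_{ij}\{c_jA_{ij}+2(z_j)_i\}$. For $i\neq j$, this vanishes unless $j$ is an ancestor of $i$. On an edge of the transitive reduction of $G$, we have $A_{ij}=B_{ij}\ne0$. So for almost every dose, the graph in step 1 has the same transitive closure as $G$. It then has the same first topological order. We use this deterministic order from now on.

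The roots of $x\mapsto(\rho+xe_j)^\top S_j(\rho+xe_j)$ are

$$x^0=-\rho^\top a_j,\qquad x^1=x^0+\theta,\qquad\theta=-2\rho^\top z_j/c_j.$$

They are the values of (8) at the exact contrast. Label the empirical roots $\hat x^0,\hat x^1$ by the corresponding signs in (8).

With exact contrasts and zero thresholds, every entry arises by choosing one root at each earlier step. Always choosing $x^0$ gives row $w$ of $W$, because $WA=I$. For any fixed sequence of choices, both roots at step $j$ are polynomials in the $1/c_k$ with constant term $W_{wj}$.

For almost every dose, both roots are therefore nonzero whenever $j\in\mathrm{pa}(w)$. Every final entry then contains $\mathrm{pa}(w)$. The true row survives with $P=\mathrm{pa}(w)$. This proves part 1.

### B.2 Thresholds and sampling error

Set $R=3dL$ and

$$\lambda=\frac{\alpha}{100\phi p^22^d},\quad
\zeta=\frac{s\lambda^3}{5pL(64\phi)^d},\quad
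\tau=\lambda\zeta,\quad
\eta=\frac{\lambda\tau}{(1+L)^d},\quad
\psi=\Big(\frac{\lambda\eta}{13R}\Big)^2.\tag{10}$$

Each $c_j$ has density at most $\phi$ and satisfies $|c_j|\le1$. For fixed $y\ne0$ and $z$, we thus have $|y+z/c_j|\ge|y|\,|c_j+z/y|$. Consequently,

$$\Pr\{|y+z/c_j|\le h|y|\}\le2\phi h,\qquad
\mathbb E|y+z/c_j|^{-1/2}\le3\sqrt\phi\,|y|^{-1/2}.\tag{11}$$

The second bound follows from $\phi\int_{|x|\le1/(2\phi)}|x|^{-1/2}dx=2\sqrt{2\phi}$.

Let $\mathcal E_1$ be the event that the following three statements hold.

- Every entry of every $\hat S_j-S_j$ is at most $\psi$ in absolute value.
- Every $|c_j|\ge\lambda$.
- $|(S_j)_{ii}|>2\psi$ on every edge $j\to i$ of the transitive reduction.

For $Y\sim\chi^2_k$, we have $\Pr\{|Y-k|\ge2\sqrt{kx}+2x\}\le2e^{-x}$ (Laurent and Massart, 2000). Apply this, given the doses, to the sample variances of sums and differences of two coordinates. The first statement then fails with probability at most $\alpha/2$ when $n\ge C'\psi^{-2}\log(p/\alpha)$. By (10), the sample size in Theorem 4 meets this requirement.

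The other two statements fail with probabilities at most $2\phi\lambda p$ and $4\phi p^2\psi/s^2\le4\phi\lambda p^2$. On $\mathcal E_1$, step 1 finds the deterministic order. It therefore suffices to analyze the search run in that order.

Every entry has $\|\rho\|_1\le R$, and the entries of $S_j$ are at most two in absolute value. The exact quantities in (8) satisfy $|c|\le1$, $|b|\le2R$ and $|q|\le2R^2$. On $\mathcal E_1$ their errors are at most $\psi$, $\psi R$ and $\psi R^2$.

The discriminant then has error at most $9\psi R^2$, so each numerator has error at most $4R\sqrt\psi$. The exact numerators are at most $5R$ in absolute value. Since $\sqrt\psi\le\lambda/2$,

$$|\hat x^i-x^i|\le\frac{8R\sqrt\psi}{\lambda}+\frac{10R\psi}{\lambda^2}\le\eta,\qquad i=0,1.\tag{12}$$

### B.3 Predictable splits

Let $\mathcal F_j$ be generated by the control sample and by the doses, samples and thresholds of nodes after $j$. The list entering step $j$ is $\mathcal F_j$-measurable. So are the values $x^0$ and $\rho^\top z_j$ of its entries. The variables $c_j$ and $\tau_j$ are independent of $\mathcal F_j$ and of each other.

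Call an entry *large* at step $j$ if $\max\{|x^0|,|\rho^\top z_j|\}>\zeta$. Call it *active* if it is large and $|x^0|>\tau_j$. Neither property depends on $c_j$.

Let $\mathcal E_2$ be the event that every processed entry has $\big||x^0|-\tau_j\big|>\eta$ and every large entry has $|x^1|>3\tau$.

For one entry, the first requirement fails with conditional probability at most $2\eta/\tau\le2\lambda$. If $|x^0|>\zeta$, the second fails with probability at most $6\phi\lambda$, by (11). For any other large entry, $|\theta|>2\zeta$, so $|x^1|>\zeta>3\tau$. Hence $\Pr(\mathcal E_2^c)\le8\phi\lambda p^22^d$.

On $\mathcal E_1\cap\mathcal E_2$, inequality (12) shows that active entries split and large inactive entries are kept. A successor $\rho'$ of an entry has $\rho'^\top a_j=\rho'_j-x^0$. This value obeys the following bounds.

- After an active step, it is within $\eta$ of $0$ or of $\theta$, according to the root chosen.
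- After an inactive step that keeps the entry, its absolute value is at most $\zeta$.
- After an inactive step that splits the entry, its absolute value is at most $2\zeta/\lambda+\eta\le3\zeta/\lambda$.

Later steps alter only coordinates before $j$, so they do not change this value.

### B.4 Every branch contains every parent

Fix an edge $u\to w$. Attach a counter $\ell$ and a number $y$ to each entry in the search for $w$, starting with $\ell=0$ and $y=B_{wu}$. Update them at each step $j>u$ as follows.

- Successors of an inactive entry inherit $\ell$ and $y$.
- Successors of an active entry have counter $\ell+1$. A successor that uses $\hat x^1$ gets the number $y+B_{ju}\theta$, and any other successor inherits $y$.

These rules are defined whether or not $\mathcal E_1\cap\mathcal E_2$ holds. Put $\nu=4\sqrt\phi$ and

$$\Phi=\sum_{\text{entries}}2^{-|P|}\,\nu^{-\ell}\,|y|^{-1/2}.$$

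The contribution of an inactive entry cannot increase. The successors of an active entry contribute at most

$$2^{-|P|}\nu^{-\ell-1}\big(|y|^{-1/2}+|y+B_{ju}\theta|^{-1/2}\big).$$

Condition on $\mathcal F_j$ and $\tau_j$. By (11) and $1+3\sqrt\phi\le\nu$, the expectation of this expression is at most the entry's previous contribution. Thus $\Phi$ is a supermartingale, and $\mathbb E\Phi\le s^{-1/2}$.

Let $\mathcal E_3$ be the event that, for every edge $u\to w$, we have $\Phi\le s^{-1/2}/\lambda$ on entering step $u$. Markov's inequality gives $\Pr(\mathcal E_3^c)\le p^2\lambda$.

Now assume all three events. Active entries split, so $\ell\le|P|\le d$. Every entry entering step $u$ therefore satisfies

$$|y|\ge s\lambda^2(2\nu)^{-2d}=5pL\zeta/\lambda .$$

The identity $A=I+AB$ and $\rho_u=0$ give

$$\rho^\top a_u=B_{wu}+\sum_{u<j<w}B_{ju}\,\rho^\top a_j .$$

By the bounds in B.3, this differs from $y$ by at most $3pL\zeta/\lambda$. Hence $|x^0|>\zeta>\tau_u$, so the entry is active and splits. Every final entry has $u\in P$.

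### B.5 The true branch survives

We show by descending induction on $j$ that some entry entering step $j$ has $P=\{k\in\mathrm{pa}(w):k>j\}$ and

$$\sum_{k>j}|\rho_k-W_{wk}|\le\eta\,\frac{(1+L)^{|P|}-1}{L}.\tag{13}$$

This holds initially. Since $W_{wj}=-\sum_{k>j}W_{wk}A_{kj}$, inequalities (12) and (13) give

$$|\hat x^0-W_{wj}|\le\eta(1+L)^{|P|}\le\tau.$$

If $j$ is not a parent, the entry is kept and (13) persists. If $j$ is a parent, the entry splits by B.4. Its $\hat x^0$ successor has at most $d$ parents and satisfies $|\hat x^0|\le2L$, so it is not discarded. Adding the new error to (13) gives the bound for $|P|+1$.

The smallest final set is therefore $\mathrm{pa}(w)$. The total failure probability is at most $\alpha/2+15\phi\lambda p^22^d<\alpha$. ∎

## Appendix C. The sample lower bound

### C.1 Two mixtures

Put $m=d-1$ and

$$\beta=\frac1{100m^2},\qquad\theta=\frac{ms}{\beta},\qquad\Delta=10^4m\,2^{-m}.$$

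The hypotheses give $\Delta\le1$ and $2m\theta\le0.02$.

Use nodes $u,1,\dots,m,w$, and leave any other nodes isolated. Set $B_{iu}=1/m$, $B_{wi}=b_i$ and $B_{wu}=b_0$. The two hypotheses are $b_0=0$ and $b_0=s$. Take $\Sigma_0=I/2$ and doses uniform on $[1/32,1/16]$. Let $\gamma_j=g_je_w$, where

$$g_i=\frac{\sigma_i\theta}{32}\quad(1\le i\le m),\qquad g_u=\frac{\theta\Delta T}{32m},$$

and all other $g_j$ vanish.

Under both hypotheses, draw the $b_i$ uniformly from $[1/2,1]$, the $\sigma_i$ uniformly from $\{\pm1\}$, and $T$ uniformly from $[-1,1]$. These draws are independent of each other and of the doses.

Completing the square gives

$$\Sigma_j=\tfrac12I+\delta_j\bar a_j\bar a_j^\top-\frac{g_j^2}{\delta_j}e_we_w^\top,\qquad\bar a_j=a_j+\frac{g_j}{\delta_j}e_w.\tag{14}$$

The entries of $A$ and of each $\bar a_j$ are at most two in absolute value, and $g_j^2/\delta_j\le1/4$. Thus $\Sigma_j\succeq I/4$, and its diagonal entries are at most one. Every realization of $(b,\sigma,T)$ defines a member of $\mathcal P(p,d,s,2,32)$.

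We bound the total variation distance between the two joint laws of doses and samples.

### C.2 Reduction to one scalar

First delete the last term of (14) in cell $u$. Put $x=(g_u^2/\delta_u)(\Sigma_u^{-1})_{ww}\le4(\theta\Delta/m)^2$. The Kullback–Leibler divergence of a modified observation from an original one is

$$\tfrac12\{x-\log(1+x)\}\le x^2/4.$$

By Pinsker's inequality, the deletion changes each law by at most

$$2\sqrt n\,(\theta\Delta/m)^2=2\cdot10^{12}\sqrt n\,m^64^{-m}s^2.$$

This is at most $0.05$ when the constant $c$ in Theorem 5 is small enough.

Next put $\xi_j=1/(32\delta_j)$, which has density $x^{-2}$ on $[1/2,1]$. The $w$ entry of $\bar a_i$ is $\mu_i=b_i+\theta\sigma_i\xi_i$. The $w$ entry of $\bar a_u$ is $(\sum_i\mu_i+\theta Z)/m$, where

$$Z=\beta\,\mathbf 1\{b_0=s\}-\sum_{i=1}^m\sigma_i\xi_i+\Delta T\xi_u .$$

The numbers $g_i^2$ are constants. After the deletion, all covariances are therefore functions of $(\delta,\mu,Z)$, and these functions are the same under both hypotheses.

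Given $(\delta,\sigma,T)$, the vector $\mu$ is uniform on a translate of $[1/2,1]^m$, shifted by at most $\theta$ in each coordinate. Replace it by an independent uniform point of that cube. This changes each law by at most $2m\theta\le0.02$. It remains to compare the two laws of $(\delta,Z)$.

### C.3 Smoothed subset sums

We use a Fourier second-moment argument, as in the analysis of random partitioning by Karmarkar et al. (1986). Let $f$ be the conditional density of $Z$ given the doses when $b_0=0$. Under the other hypothesis the density is $f_\beta=f(\cdot-\beta)$. With $\operatorname{sinc}x=\sin x/x$, Plancherel's identity and independence give

$$\mathbb E\|f-f_\beta\|_2^2=\frac1{2\pi}\int|1-e^{i\omega\beta}|^2\,\{\mathbb E\cos^2(\omega\xi_1)\}^m\;\mathbb E\operatorname{sinc}^2(\omega\Delta\xi_u)\,d\omega .$$

On $|\omega|\le4m$ the integrand is at most $\beta^2\omega^2$. This range contributes at most $7m^3\beta^2$.

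Integration by parts gives $|\mathbb E\cos(2\omega\xi_1)|\le4/|\omega|$. On $|\omega|>4m$, it follows that

$$\{\mathbb E\cos^2(\omega\xi_1)\}^m\le2^{-m}(1+1/m)^m\le e\,2^{-m}.$$

Also $(2\pi)^{-1}\int\operatorname{sinc}^2(\omega\Delta\xi_u)\,d\omega=1/(2\Delta\xi_u)\le1/\Delta$. This range therefore contributes at most $11\cdot2^{-m}/\Delta$. Altogether,

$$\mathbb E\|f-f_\beta\|_2^2\le\frac{18\cdot10^{-4}}{m}.$$

Both densities are supported in one interval of length at most $2m+3\le5m$. By Cauchy–Schwarz,

$$\tfrac12\,\mathbb E\|f-f_\beta\|_1\le\tfrac12\sqrt{0.009}<0.05.$$

The original mixtures are thus within total variation distance $2(0.05+0.02)+0.05<1/3$. Their graphs differ in the edge $u\to w$ and share a topological order. Every estimator has average error probability greater than $1/3$ over the two mixtures. It therefore errs with probability at least $1/3$ on some fixed member of the class. ∎
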